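# Optimal Rounding of Uncorrelated Semidefinite Solutions for Maximum Bisection Problems, and a 0.8781-Approximation for MAX BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halperin and Zwick gave a single approximation framework for the problems MAX $(a,b,c,d)$-BISECTION. The best later algorithms round an *uncorrelated* solution of the semidefinite relaxation. For all nonnegative $a,b,c,d$ we give a randomized polynomial-time algorithm whose ratio is arbitrarily close to the integrality ratio $\alpha^*_{abcd}$ of such solutions. No rounding that is analyzed against the value of an arbitrary uncorrelated solution can do better. For MAX BISECTION we prove that $0.8781<\alpha^*\le 0.8782$; the published bounds were $0.8776$ and $0.87853$. In particular, MAX BISECTION has a $0.8781$-approximation algorithm. The upper bound is an integrality gap, not a hardness result. Both numerical bounds use finitely many tabulated values of explicit functions.

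## 1 Introduction

Goemans and Williamson [GW95] approximate MAX CUT within $\alpha_{GW}\approx0.87856$, which is optimal under the Unique Games Conjecture [KKMO07]. In MAX BISECTION the two sides must have equal size. Frieze and Jerrum [FJ97] obtained the ratio $0.651$ for it, and Ye [Ye01] obtained $0.699$. Halperin and Zwick [HZ02] reached $0.7016$ with a generic algorithm that also covers five related problems. Feige and Langberg [FL06] raised this to $0.7028$.

Raghavendra and Tan [RT12] then used the Lasserre hierarchy to find vector solutions in which typical pairs of vertices are nearly uncorrelated, and obtained $0.85$. Austrin, Benabbas and Georgiou [ABG16] rounded such solutions with ratio $0.8776$, and with ratio $0.9401$ for the bisection version of MAX 2-SAT. Wu, Du and Xu [WDX15] applied hierarchy rounding to all six problems of [HZ02]. Recently Brakensiek, Huang, Potechin and Zwick [BHPZ25] showed that uncorrelatedness alone cannot give $0.87853$ for MAX BISECTION.

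We determine how far this approach goes. One generic algorithm attains its limit, up to any $\epsilon>0$, for every problem in the family. For MAX BISECTION we locate the limit within $10^{-4}$, using a new explicit rounding and a new gap instance. For the other problems we do not evaluate the limit numerically.

## 2 Bisection Problems and Their Relaxation

The input is a directed graph on an even number $n$ of vertices, with nonnegative edge weights of sum 1. A bisection is a vector $X\in\{\pm1\}^n$ with $\sum X_i=0$. An edge $(i,j)$ earns its weight times $a,b,c$ or $d$, according as $(X_i,X_j)$ is $++$, $+-$, $-+$ or $--$. We scale so that $\max(a,b,c,d)=1$. A random bisection shows that $\mathrm{OPT}\ge1/6$ for $n\ge4$. MAX BISECTION is the case $0110$.

Given unit vectors $v_0,\dots,v_n$, write $v_i=b_iv_0+s_iz_i$. Here $b_i=v_0\cdot v_i$ is the *bias*, $s_i=\sqrt{1-b_i^2}$, and $z_i\perp v_0$ is a unit vector, taken in a new direction if $s_i=0$. The vectors form a *solution* if $\sum_{i\ge1} b_i=0$ and every edge satisfies the triangle inequalities

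$$1+\sigma b_i+\sigma'b_j+\sigma\sigma'\,v_i\cdot v_j\ge0\qquad(\sigma,\sigma'=\pm1).\tag1$$

Divided by 4, these numbers form a distribution on $\{\pm1\}^2$. The *value* of the solution is the total expected payoff under these distributions. The solution is *$\eta$-uncorrelated* if $n^{-2}\sum_{i,j}|z_i\cdot z_j|\le\eta$.

**Lemma 1** ([ABG16, Lemma 3.1 and Sect. 6], building on [RT12]). *For fixed $\eta>0$ and large $n$, an $\eta$-uncorrelated solution of value at least $\mathrm{OPT}-\eta$ can be found in polynomial time.*

Instances of bounded size are solved exhaustively. Let $\alpha(\eta)$ be the infimum of $\mathrm{OPT}/\text{value}$ over all instances and all their $\eta$-uncorrelated solutions. Define $\alpha^*_{abcd}=\lim_{\eta\to0}\alpha(\eta)$; the limit exists by monotonicity.

| source | ratio achieved | upper bound on $\alpha^*_{0110}$ |
|---|---|---|
| [HZ02] | 0.7016 | |
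| [ABG16], [BHPZ25] | 0.8776 | 0.87853 |
| this paper | $\alpha^*_{0110}-\epsilon$, and explicitly 0.8781 | 0.8782 |

**Table 1.** Results for MAX BISECTION.

## 3 Techniques

### 3.1 Averaging over classes

Following Raghavendra and Steurer [RS09], we project the vectors to constant dimension and group nearby ones. We then average the graph over all permutations within the groups. This keeps both the cardinality constraint and uncorrelatedness.

### 3.2 Boosting a whole side

Our explicit algorithm uses threshold rounding [LLZ02]. Linear biases, and the idea of boosting some of them, come from [ABG16], where vertices are boosted in pairs. We boost *all* vertices of one sign, and just enough of the others to restore balance.

### 3.3 Damping

A vertex of bias near $\pm1$ usually ignores the shared random vector. This resembles the outward rotations used in [HZ02], applied only near the poles.

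### 3.4 Reading off a hard instance

Three kinds of edges are nearly tight for our rounding, and their demands conflict. We combine them into a gap instance, in the manner of [FS02] and of the blueprints of [BHPZ25].

## 4 A Generic Algorithm

**Lemma 2.** *Let $v_i=b_iv_0+s_iz_i$ satisfy $\sum b_i=0$ and $n^{-2}\sum|z_i\cdot z_j|\le\eta$, and violate (1) by at most $5\gamma<1$. Then there is an $\eta$-uncorrelated solution whose inner products differ from theirs by $O(\sqrt\gamma)$.*

*Proof.* Put $\theta=1-\sqrt{5\gamma}$. For $i\ge1$ replace $v_i$ by $\theta v_i$ plus a component in a private new direction. The left side of (1) becomes at least $-5\gamma+1-\theta^2-2\theta(1-\theta)=0$. The biases are scaled by $\theta$, and no $|z_i\cdot z_j|$ increases. ∎

The algorithm has constant parameters $\eta,\gamma,D$.

1. Apply Lemma 1 with $\eta/2$.
2. Multiply the $z_i$ by a Gaussian matrix with $D$ rows and normalize, obtaining $\tilde z_i$. Call an edge *bad* if $|\tilde z_i\cdot\tilde z_j-z_i\cdot z_j|>\gamma$. Repeat until the bad edges weigh at most $\gamma$ and $n^{-2}\sum|\tilde z_i\cdot\tilde z_j|\le\eta$.
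3. Partition the sphere $S^D$ into finitely many cells of diameter at most $\gamma$. Group the vertices by the cell containing $\tilde v_i=(b_i,s_i\tilde z_i)$.
4. Enumerate all ways of prescribing the number of $+1$'s in each group, with total $n/2$. For each, compute the expected payoff of a uniformly random bisection with these counts. Output a random bisection with the best counts.

**Theorem 1.** *For all $a,b,c,d\ge0$, not all zero, and every $\epsilon>0$, suitable parameters give expected polynomial running time and expected payoff at least $(\alpha^*_{abcd}-\epsilon)\mathrm{OPT}$.*

*Proof.* Choose $\eta\le\epsilon$ with $\alpha(\eta)\ge\alpha^*_{abcd}-\epsilon$, and let $\gamma=\epsilon^2$. We have $\mathbb E|\tilde z_i\cdot\tilde z_j-z_i\cdot z_j|=O(D^{-1/2})$. For large $D$, Markov's inequality shows that each attempt in step 2 succeeds with probability at least $1/2$. The number of groups is constant, so step 4 is polynomial.

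Delete the bad edges and average the weights over all group-preserving permutations. Call the resulting graph $G'$. The payoff of a bisection in $G'$ is at most the expected payoff, in the input, of a random bisection with the same counts. So the algorithm earns at least $\mathrm{OPT}(G')$.

Each edge of $G'$ is the image of a good edge. Under the vectors $\tilde v_i$, its two biases are within $\gamma$ of those of the original edge, and its inner product is within $3\gamma$. Lemma 2 therefore gives an $\eta$-uncorrelated solution for $G'$ of value at least $\mathrm{OPT}-O(\epsilon)$. Hence $\mathrm{OPT}(G')\ge\alpha(\eta)(\mathrm{OPT}-O(\epsilon))$. Use $\mathrm{OPT}\ge1/6$ and rescale $\epsilon$. ∎

## 5 The Function $A$

From now on we consider MAX BISECTION. Let
$$I(t)=\int_0^t\exp(-y^2/2)\,dy,\qquad T=I^{-1},\qquad J=I(\infty)=\sqrt{\pi/2}.$$
For $|\beta_i|<J$ put $t_i=T(\beta_i)$ and $e_i=\exp(-t_i^2/2)$. Let $Z_1,Z_2$ be standard normal variables with correlation $x=\cos\omega$. The events $Z_1\le t_1$ and $Z_2\le t_2$ both hold or both fail with probability $A/\pi$, where

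$$A(\beta_1,\beta_2,x)=\frac\pi2+\beta_1\beta_2+\int_0^xm,\qquad m(y)=\frac1{\sqrt{1-y^2}}\exp\Big(-\frac{t_1^2-2yt_1t_2+t_2^2}{2(1-y^2)}\Big).\tag2$$

Put $u_1=(t_2-xt_1)/\sin\omega$ and $u_2=(t_1-xt_2)/\sin\omega$. Then

$$\frac{\partial A}{\partial\beta_i}=I(u_i),\qquad m(x)=\frac{e_i\exp(-u_i^2/2)}{\sin\omega}\qquad(i=1,2).\tag3$$

For evaluation one can use the classical formula (see [Owe56])

$$A=\pi-\omega+\sum_{i=1}^2\sum_{k\ge1}\frac{(-1)^{k-1}t_iu_i}{2^kk!}\int_0^1(t_i^2+u_i^2y^2)^{k-1}dy.\tag4$$

Our tables come from ordinary numerical evaluation of (2)–(4), with bounds rounded to the safe side. Interval-arithmetic software was not used. The next lemma passes from tabulated points to intervals. A *fibre minimum* is a point minimizing $f$ among the points with the same coordinate $y$.

**Lemma 3.** *Let $f$ be continuous on a compact set with a coordinate $y\in[y',y'']$. Suppose $f\ge v'\ge\epsilon$ where $y=y'$, that $f\ge v''\ge\epsilon$ where $y=y''$, and that*
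$$\sqrt{v'-\epsilon}+\sqrt{v''-\epsilon}>(y''-y')\sqrt{M/2}.\tag5$$
*Suppose every fibre minimum with $y'<y<y''$ and $f<\max(v',v'')$ lies on a curve in the set, parametrized by $y$, along which $f''\le M$ at that point. Then $f\ge\epsilon$.*

*Proof.* By (5), some parabola $\ell(y)\ge\epsilon$ with $\ell''>M$ takes the values $v',v''$ at the ends. A negative minimum of $f-\ell$ would be such a fibre minimum, and there $(f-\ell)''<0$. Hence $f\ge\ell$. ∎

## 6 The Performance Ratio for MAX BISECTION

Set $K=1.37932$ and $C=\pi/2-K\approx0.191476$, so that $2K/\pi>0.878102$. Let $B$ be the continuous function on $[0,1]$ with

$$B(b)=b\ \ (b\le0.33),\qquad B(0.47)=0.484,\qquad B(b)=Kb-C\ \ (b\ge0.6),$$

and linear on $[0.33,0.47]$ and $[0.47,0.6]$. It is convex, and $b\le B(b)\le1.188\,b$.

A vertex of bias $b$ has *type L*, with $\beta=b$, or *type B*, with $\beta=\operatorname{sgn}(b)B(|b|)$. In either case put
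$$t=T(\beta),\quad e=\exp(-t^2/2),\quad s=\sqrt{1-b^2},\quad\mu=e/s,\quad p=\min\{1,5/(3\mu)\}.$$
The rounding is as follows.

1. Call $B(|b_i|)-|b_i|$ the *excess* of $i$. Of the sets $\{b_i\ge0\}$ and $\{b_i<0\}$, give type B to the one with smaller total excess. In the other set, give type B to vertices one at a time until their excess reaches that total. The rest get type L. Thus $|\sum\beta_i|\le1$.
2. Draw a standard Gaussian vector $g$. Independently for each $i$, let $Z_i=g\cdot z_i$ with probability $p_i$, and otherwise let $Z_i$ be a fresh standard normal. Set $X_i=1$ if $Z_i\le t_i$, and $X_i=-1$ otherwise.
3. Move a random set of $|\sum X_i|/2$ vertices out of the larger side.

A *configuration* consists of two typed biases $b_1,b_2$ and a number $x\in[-1,1]$. We require that (1) hold with inner product $\rho=b_1b_2+xs_1s_2$, and that at least one type be B if $b_1b_2>0$. Define

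$$F=F_0+p_1p_2\int_0^xm-Ks_1s_2x,\qquad F_0=C+\beta_1\beta_2-Kb_1b_2.$$

**Lemma 4.** *$F\ge0$ for every configuration.*

The proof is in Appendix A.

**Theorem 2.** *We have $\alpha^*_{0110}\ge2K/\pi>0.8781$. Lemma 1 followed by the rounding above is a randomized $0.8781$-approximation algorithm for MAX BISECTION.*

*Proof.* To an edge $(i,j)$ associate the biases $b_i,-b_j$ and $x=-z_i\cdot z_j$. By step 1 this is a configuration. The edge has value $(1+\rho)/2$. By (2), step 2 cuts it with probability $(F+K(1+\rho))/\pi$, which is at least $2K/\pi$ times its value.

Also $\mathbb EX_i=\beta_i/J$, and (2) gives $|\mathrm{Cov}(X_i,X_j)|\le\frac2\pi\arcsin|z_i\cdot z_j|\le|z_i\cdot z_j|$. So $\mathbb E(\sum X_i)^2\le1+\eta n^2\le2\eta n^2$. Step 3 moves each vertex with probability at most $|\sum X_i|/n$, and therefore loses at most $3\sqrt\eta$ in expectation. Now take $\eta$ small. ∎

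## 7 A Nearly Matching Instance

**Theorem 3.** $\alpha^*_{0110}\le0.8782$.

*Proof.* We use four classes of vertices and three classes of edges. Let $x_0=\sqrt{459/1079}$.

| vertex class | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| bias | 1 | 0.35 | −0.66 | −0.16 |
| mass | 0.21 | 0.944 | 0 | 3.3775 |

| edge class | 1–3 | 2–3 | 4–4 |
|---|---|---|---|
| weight | 0.21 | 1 | 3.1 |
| correlation of the $z$'s | 0 | $-x_0$ | $-21/29$ |
| value | 0.83 | 0.845 | 0.84 |

The mean bias is zero, (1) holds, and the total value is $3.6233$. (We leave the weights unnormalized.)

*The graph.* Partition $S^{D-1}$ into cells of equal measure and small diameter [FS02]. For each class $k$ and each cell create $n_k$ vertices. They have the bias of the class, and $z$ is a fixed point of the cell. Choose the positive integers $n_k$ nearly proportional to the masses, with total bias exactly zero.

To sample an edge of a given class, draw two standard Gaussian vectors in $\mathbb R^D$ with the given correlation. Join random vertices of the two classes in the cells of their directions. Delete the edges whose $z_i\cdot z_j$ misses its target by more than $\gamma$. For large $D$ and small cells these have negligible weight, and the average of $|z_i\cdot z_j|$ over all pairs is arbitrarily small. By Lemma 2, for any $\eta$ we obtain an $\eta$-uncorrelated solution of value $3.6233-o(1)$.

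*Its bisections.* Averaging a bisection over each cell gives functions $f_k:\mathbb R^D\to[-1,1]$. Put $y_k=J\,\mathbb Ef_k$ for $k=1,2$, and $y_k=-J\,\mathbb Ef_k$ for $k=3,4$.

Borell's theorem [Bor85, MN15] concerns two $[0,1]$-valued functions of nonnegatively correlated standard Gaussian vectors. It states that, for given means, their expected product is maximized by indicators of parallel half-spaces. Hence $\pi$ times the cut weight is at most
$$0.21(\tfrac\pi2+y_1y_3)+A(y_2,y_3,x_0)+3.1\,A(y_4,-y_4,\tfrac{21}{29}).$$
Balance gives $0.21y_1=3.3775y_4-0.944y_2+o(1)$. So this is at most $\psi(y_3)+o(1)$, where
$$\psi(y)=0.105\pi+\max_{y_2}\big[A(y_2,y,x_0)-0.944\,yy_2\big]+\max_{y_4}\big[3.1A(y_4,-y_4,\tfrac{21}{29})+3.3775\,yy_4\big].$$

The function $\psi$ is even. By (3) both brackets are concave, and their maximizers are given by
$$I(u_1)=0.944\,y,\qquad 6.2\,I(2.5\,T(y_4))=3.3775\,y.$$
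Here $u_i,t_i,\omega$ refer to the first bracket. Thus $\psi'=I(u_2)-0.944y_2+3.3775y_4$ and $y_4'\ge3.3775/15.5$. With $\theta=dt_2/dy$ and $\upsilon=du_1/dy=0.944\exp(u_1^2/2)$, we get
$$\psi''=e_1\exp(-u_1^2/2)\,\frac{(\theta^2+\upsilon^2)\sin\omega-2\theta\upsilon}{x_0}+3.3775\,y_4'.$$
Minimizing over $\theta$ gives $-\psi''\le M(y):=0.767\exp(u_1^2/2)-0.735$, which increases with $y\ge0$. We have the following upper bounds.

| $y$ | 0 | 0.3 | 0.5 | 0.65 | 0.72 | 0.78 | 0.9 | 1.08 | $J$ |
|---|---|---|---|---|---|---|---|---|---|
| $\psi$ | 9.9910 | 9.9927 | 9.9949 | 9.99619 | 9.99637 | 9.99614 | 9.9941 | 9.984 | 9.968 |
| $M$ | | 0.07 | 0.14 | 0.22 | 0.28 | 0.34 | 0.52 | 1.11 | 4.1 |

Apply Lemma 3 to $9.99649-\psi$ on each interval, with $\epsilon=0$ and $M$ taken at the right end. It gives $\psi\le9.99649<0.8782\cdot3.6233\,\pi$. ∎

## 8 Concluding Remarks

A ratio above $0.8782$ for MAX BISECTION must use more than the value, the edge triangle inequalities and the uncorrelatedness of a solution. Theorem 3 does not exclude such an algorithm. It would be interesting to know whether beating $\alpha^*_{0110}$ is NP-hard, and to evaluate $\alpha^*_{abcd}$ for the other problems of [HZ02].

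## A The Function $F$

We prove Lemma 4. Sections A.2–A.5 treat particular regions, and Sect. A.6 shows that a negative minimum cannot lie anywhere else.

### A.1 Preliminaries

The function $F$ is continuous. It is invariant under swapping the endpoints and under negating both biases. Put $q(b)=\sqrt{(1-b)/(1+b)}$. Then (1) reads
$$-\min\{q_1q_2,1/(q_1q_2)\}\le x\le\min\{q_1/q_2,q_2/q_1\}.$$

If $b_1b_2\le0$ then $F_0\ge0.159$. If $b_1,b_2\ge0$ and endpoint 2 has type B, then
$$F_0\ge C(1-b_1)+b_1\big(B(b_2)-Kb_2+C\big)\ge C(1-b_1)+0.2\,b_1(0.6-b_2)^+.\tag6$$
Since $F=F_0$ when $s_1s_2=0$, we assume $s_1s_2>0$. Let $\kappa=d\beta/db$ and $h=\kappa s^2/e$. On each linear piece,
$$(\ln\mu)'=(b-ht)/s^2,\qquad(\ln h)'=(ht-2b)/s^2.$$

**Type L, $b\ge0$.** Since $b=I(t)\ge te$, we have $(e^2-s^2)'=2(b-te)\ge0$. Consequently $(be-ts^2)'=(e^2-s^2)/e+bt\ge0$. Hence $s^2\le h\le s$ and $ht\le b$. So $\mu$ increases from 1 and $h$ decreases. We use the values
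$$\mu(0.5)<1.0072,\quad1.017<\mu(0.6)<1.018,\quad\mu(0.7)<1.042,\quad\mu(0.85)<1.17,\quad1.6152<\mu(0.95)<\tfrac53.$$

**Type B, $b\ge0.33$.** The function $e$ is concave. Its chords give a lower bound on $\mu$ between each listed point and the next.

| $b$ | 0.33 | 0.47 | 0.6 | 0.75 | 0.85 | 0.93 | 0.97 | 1 |
|---|---|---|---|---|---|---|---|---|
| $e$ | .94504 | .88045 | .79011 | .61901 | .46720 | .31645 | .22744 | .15197 |
| $\mu\ge$ | .995 | .986 | .9358 | .886 | .854 | .86 | .935 | |

Comparison with type L up to $0.6$, and the tangents of $e$ at $0.75$ and $0.93$, give $\mu\le1.03$ for $b\le0.97$. Thus $\tau:=h-s=s(\kappa/\mu-1)$ is nonnegative there. It is at most $0.1$, $0.17$ and $0.38$ on the three linear pieces. Also $ht=\kappa te/\mu^2<2b$, because $te\le\min(\beta,0.607)$. So $h$ decreases on each piece.

In particular $p=1$ for type L up to $0.95$, and for type B up to $0.97$.

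**Unimodality.** Let $t_1,t_2\ge0$. On $(0,1)$, $m'$ has the sign of the decreasing function $t_1t_2(1-x)^2/x+1-x^2-(t_1-t_2)^2$. So $m$ first increases and then decreases; either phase may be empty. Its average over $[0,x]$ is therefore smallest at $x=0$ or $x=1$. With the decreasing function $R(t)=(J-I(t))\exp(t^2/2)$, this gives
$$\int_0^xm\ge x\,e_1e_2\min\{1,R(-t_{\min})R(t_{\max})\}.\tag7$$

**Second derivatives.** At a given point freeze $K'=m/(s_1s_2)$, so that $A-K'\rho$ has zero $x$-derivative there. Put $k_i=u_i/\sin\omega$. By (3), the second derivative of $A-K'\rho$ in the direction $(db_1,db_2,dx)=(s_1^2\xi_1,s_2^2\xi_2,\zeta)$ is $mH$, where
$$\begin{aligned}H(\xi_1,\xi_2,\zeta)={}&x(1-h_1^2)\xi_1^2+x(1-h_2^2)\xi_2^2+2(h_1h_2-s_1s_2-xb_1b_2)\xi_1\xi_2\\&+2(b_1-h_1k_2)\xi_1\zeta+2(b_2-h_2k_1)\xi_2\zeta+\Big(\frac x{1-x^2}+k_1k_2\Big)\zeta^2.\end{aligned}$$
When $p_1=p_2=1$, this is the Hessian of $F$ wherever $\partial F/\partial x=0$. It also gives the second derivatives along a face of (1), because there $\rho$ is affine in $b_1,b_2$.

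### A.2 Negative $x$

Write $x=-y$ with $y\ge0$.

**Equal signs.** Let $b_1,b_2\ge0$, with endpoint 2 of type B. Put $\nu_i=p_i\mu_i\le5/3$ and $f(y)=\arcsin(y)/y$. Then
$$F\ge F_0+s_1s_2(Ky-\nu_1\nu_2\arcsin y).$$
The right side is concave in $y$, so it suffices to take $y=q_1q_2$. With $\Lambda=\nu_1\nu_2f(q_1q_2)$, by (6) we need
$$(1-b_1)\big[(1-b_2)(\Lambda-K)-C\big]\le0.2\,b_1(0.6-b_2)^+.$$

- If $b_2\ge0.9$, then $\Lambda\le2.81$ and the bracket is negative.
- If $b_2\le0.9$ and $b_1\ge0.85$, then $\Lambda\le1.743$. The left side is at most $0.15\cdot0.364\,(0.6-b_2)^+$, which suffices.
- Otherwise $\nu_i\le1.17$. Cauchy–Schwarz on the power series of $f$ gives $\Lambda^2\le\prod_i\nu_i^2f(q_i^2)$. Each factor is at most $\pi/2$. For $b_i\ge0.2$ use $f(2/3)<1.1$. For $b_i\le0.2$ use $\nu_i^2\le1/(1-b_i^2)$ and $f(q_i^2)\le\pi/2-0.57b_i$. So $\Lambda-K\le C$.

**Opposite signs.** Let the absolute biases be $a=|b_1|\ge b=|b_2|$. Put $r_i=|\beta_i|/J$ and $\bar s_i=\sqrt{1-r_i^2}\ge s_i$.

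The integrand $m(-y)$ is at most the geometric mean of the two functions $\exp(-t_i^2/(1+y))/\sqrt{1-y^2}$. In the variable $\arcsin y$ these have increasing densities, and their total integrals are $\frac\pi2\bar s_i^2$. Cauchy–Schwarz therefore gives
$$F\ge F_0+Ks_1s_2y-\bar s_1\bar s_2\arcsin y.$$

Suppose $y=\cos\vartheta\ge1/2$. By (1), $1-ab\le s_1s_2(y+1/y)/2$. Also $1-r_1r_2\ge\bar s_1\bar s_2$. Hence $F\ge s_1s_2\big(\vartheta-K\sin^2\vartheta/(2\cos\vartheta)\big)$, which is nonnegative for $\vartheta\le\pi/3$.

Suppose $y\le1/2$. Use $\arcsin y\le\pi y/3$, $y\le s_1/s_2\le1$ and $2\bar s_1\bar s_2\le\bar s_1^2s_2/s_1+\bar s_2^2s_1/s_2$. They give
$$F\ge F_0-\tfrac\pi6(a^2-r_1^2)-\tfrac\pi{12}(b^2-r_2^2).$$
Write $|\beta_1|=ca$ with $1\le c\le1.188$. Since $b^2\le ab$ and $|\beta_2|\le1.188b$,
$$F\ge C-a^2(\pi/6-c^2/3)+ab\,(1.352-1.188c).$$
For $c\le1.13$ this is at least $C-0.1903>0$. For $c\ge1.13$ it is at least $C-0.098-0.06>0$.

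### A.3 Easy regions with $x\ge0$

**(a) Opposite signs, with some $|b_i|\ge0.9$.** Here $xs_1s_2\le0.1$, so $F\ge0.159-0.1K>0$.

**(b) Biases $-a,b$ of type B, with $0.33\le a\le b\le0.9$.** Here $x\le q(a)q(b)\le0.504$. Suppose $|t_i|\,q(|b_i|)\le\lambda$ for both endpoints. Applying $\exp(-z)\ge1-z$ in (2) gives $\int_0^xm\ge xe_1e_2(1-0.9\lambda^2)$.

For $b$ in $[0.33,0.47]$, $[0.47,0.6]$ and $[0.6,0.9]$ we may take $\lambda=0.36$, $0.42$ and $0.58$. So $\int_0^xm\ge\nu xs_1s_2$ with $\nu=0.87$, $0.8$ and $0.5$, and
$$F\ge C-K+K(a+b)-B(a)B(b)+\nu(1-a)(1-b).$$
This is concave in each variable. For each of the three intervals $[b',b'']$, it is positive at the corners of $[0.33,b'']\times[b',b'']$.

In the next two cases the biases are nonnegative and the types are L and B, in this order.

**(c) $b_1\ge0.95$.** Here $p_1\mu_1p_2\mu_2\ge1.6152\cdot0.854>K$. If $b_2\ge0.4$, the minimum in (7) is 1, so $F\ge F_0\ge0$. If $b_2\le0.4$, that minimum exceeds $0.71$ and $xs_1s_2\le0.07$. Then (6) gives $F\ge0.038-0.029>0$.

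**(d) $b_1\le0.95$ and $b_2\ge0.97$.** We claim $F\ge0.0041$. We have $xs_1s_2\le0.03(1+b_1)$. For $b_1\le0.62$ the claim follows by dropping the integral. For $b_1\ge0.62$ the minimum in (7) is 1, so
$$F\ge C(1-b_1)-0.03(1+b_1)(K-0.935\mu_1)^+.$$
Split $[0.62,0.95]$ at $0.84,0.88,0.9,0.92,0.94$. On each part, take $\mu_1$ at the left end and $b_1$ at the right end. Every resulting bound exceeds $0.005$.

### A.4 The face $x=q_2/q_1$

Let $0\le b_2\le0.97$, $-\frac12\le b_1\le b_2$ and $\delta=b_2-b_1$. Define
$$E(b_1,b_2)=A(b_1,B(b_2),q_2/q_1)-K(2-\delta).$$
This equals $F$ on the face, for types L and B, whenever $b_1\le0.95$. We show that $E\ge\varphi$ at each $b_2$ of Table 2, and that $E\ge\epsilon$ from that row to the next. Primes denote derivatives in $b_1$.

| $b_2$ | $b_1$ | $E\approx$ | $\lvert E'\rvert\le$ | $\varphi$ | $\bar\delta$ | $M$ | $\epsilon$ |
|---|---|---|---|---|---|---|---|
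| 0 | −0.31 | 12.3 | 21 | 12 | .48 | 0.22 | 0 |
| 0.12 | −0.195 | 0.90 | 6 | 0.8 | .48 | 0.22 | 0 |
| 0.158 | −0.158 | 0.183 | 1 | 0.17 | .48 | 0.22 | 0 |
| 0.196 | −0.121 | 0.91 | 3 | 0.8 | .48 | 0.22 | 0 |
| 0.33 | 0.01 | 15.1 | 45 | 14.5 | .43 | 0.40 | 2.3 |
| 0.47 | 0.15 | 10.7 | 43 | 10.2 | .43 | 0.71 | 4.7 |
| 0.53 | 0.21 | 8.65 | 61 | 7.8 | .43 | 0.71 | 4.7 |
| 0.6 | 0.29 | 17.1 | 34 | 16 | .37 | 1.68 | 4.7 |
| 0.65 | 0.34 | 9.04 | 7 | 8.8 | .37 | 1.68 | 4.7 |
| 0.7 | 0.39 | 13.1 | 88 | 12 | .37 | 2.15 | 4.7 |
| 0.75 | 0.45 | 31.0 | 78 | 30 | .37 | 4.35 | 21 |
| 0.8 | 0.52 | 65.8 | 7 | 65 | .37 | 4.35 | 21 |
| 0.85 | 0.59 | 121.5 | 25 | 120 | .27 | 11.1 | 54 |
| 0.93 | 0.73 | 262 | 40 | 200 | .27 | 38.3 | 41 |
| 0.97 | 0.83 | 343 | 35 | 130 | .27 | | |

**Table 2.** The columns $E$, $E'$, $\varphi$ and $\epsilon$ are in units of $10^{-4}$. In each row, $E'$ changes sign within $0.01$ of the listed $b_1$.

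**Large $\delta$.** By (3), $E'=I(u_1)+z\exp(-u_1^2/2)-K$, where
$$z=\frac{\cot\omega}{h_1},\qquad z^2=\frac{\mu_1^2}{2\delta\,(1+\delta/(1-b_2))}.$$
As a function of $u_1$, this is largest at $u_1=1/z$. So $z\le0.85$ implies $E'\le1.3788-K<0$. By the bounds on $\mu(0.5)$ and $\mu(0.7)$, this holds whenever $\delta\ge\bar\delta$.

**Small $\omega$.** By (3), $A\ge\pi-J(\beta_2-\beta_1)-e_2\omega$. Hence $E\ge2C-J(B(b_2)-b_2)-e_2\omega$. This exceeds $\varphi$ for $\omega\le\omega_0$, where $\omega_0=0.35$, except that $\omega_0=0.5$ and $0.65$ in the last two rows. For every $b_2$ it exceeds $0.16$ at $\omega=0$.

**Convexity in between.** Put $y=u_1\cot\omega-h_1\ge-h_1$. The sign of $E''$ is that of
$$H(1,0,x)/x=1/\sin^2\omega-y^2+t_1y+2b_1-t_1h_1.\tag8$$
Let $g=t_2-T(b_2)$, and let $\bar h$ be the type L value of $h$ at $\max(b_1,0)$. Since $h=dt/d\operatorname{artanh}b$, we have $t_1\ge T(b_2)+\bar h\ln x$. Using $-x^2\ln x\le(1-x^2)/2$, we obtain
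$$y\le\frac{t_2x}{1+x}+g\cot^2\omega+\frac{\bar h}2-h_1.$$

Let $b_1\ge0$ and $\omega\ge\omega_0$. In each row,
$$\frac{t_2\cos\omega_0}{1+\cos\omega_0}+g\cot^2\omega\le\frac1{\sin\omega}.$$
By convexity in $1/\sin\omega$, this need only be checked at $\omega_0$ and $\pi/2$. So $|y|\le1/\sin\omega$, and (8) is at least $2(b_1-t_1h_1)\ge0$.

Let $b_1<0$. In the rows with $b_2\ge0.47$ we then have $\delta\ge\bar\delta$. In the other rows $g=0$ and $y\le0.17+0.5-0.75<0$. Now (8) is concave in $y$. It is at least $1-2|b_1|$ at $y=0$, and at least $b_1^2-2|b_1|^3$ at $y=-h_1$. Both are nonnegative.

Thus $E$ is convex on the remaining interval of each row. Its minimum there is at least $E-0.01|E'|\ge\varphi$, evaluated at the listed point.

**Between rows.** A fibre minimum below $0.16$ has $0<\delta<\bar\delta$. We move from it in the direction $(\xi_1,\xi_2,\zeta)=(1,1,0)$, which is tangent to the face.

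For $b_2<0.33$, put $S_i=s_i+h_i$. Then
$$H=x\delta^2+(s_1-h_1)(xS_1-S_2)+(s_2-h_2)(xS_2-S_1)\le x\delta^2,$$
because $|d\ln S/d\operatorname{artanh}b|\le2|b|\le1$. In this range set $\tau=0$.

For $b_2>0.33$ we have $h_2\ge s_2\ge xs_1$, so raising $h_1$ to $s_1$ increases $H$. Since $s_1-xs_2=x\delta/q_2$, we get $H\le x\delta(\delta+2\tau/q_2)$.

In both cases $m\le e_2/\sin\omega$. The second derivative with respect to $b_2$ is therefore at most
$$\frac{1.03}{s_2^2}\sqrt{\frac{\delta(1+b_2-\delta)}{2(1+b_2)}}\,\Big(\delta+\frac{2\tau}{q_2}\Big).$$
This increases with $b_2$, $\tau$ and $\delta\le\frac12$, and is at most the listed $M$. Consecutive values of $\varphi$ satisfy (5), so Lemma 3 gives $E\ge\epsilon$.

### A.5 The main region

Take types L and B, with
$$0\le b_1\le0.95,\qquad0.33\le b_2\le0.97,\qquad0\le x\le\hat x:=\min(1,q_2/q_1).$$
We show $F\ge0$ on this set, which contains all configurations with these biases and types.

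**The ends in $x$.** At $x=0$ we have $F\ge0.0095$ by (6). At $x=\hat x<1$, Sect. A.4 applies.

At $x=1$, write $\rho=\cos\vartheta$. Then $F=2C+K(1-\cos\vartheta)-J|b_1-\beta_2|$ and $b_1\ge b_2$. If $b_1\le\beta_2$, this exceeds $0.14$. Otherwise use $b_1-b_2=s_2\sin\vartheta-b_2(1-\cos\vartheta)$. With $N=K+Jb_2$, it gives
$$F\ge2C+N-\sqrt{N^2+J^2s_2^2}>0.025.$$

**Stationary points in $x$.** At such a point $m=Ks_1s_2$. Combining $m\le e_2/\sin\omega$ with $x\le\hat x$ gives
$$(b_2-b_1)(1+b_1)\le\frac{e_2^2}{2K^2(1-b_2)}.\tag9$$
From the formula for $H$ and from $xs_1\le s_2$ we also get
$$\frac{\partial^2F}{\partial b_1^2}\le M_1=\frac{Ks_2(1-h_1^2)}{s_1^3},\qquad\frac{\partial^2F}{\partial b_2^2}\le M_2=\frac{K(1-h_2^2)^+}{s_2^2}.$$
Each $M_i$ is nondecreasing in $b_i$ on a linear piece.

**Six slices.** By unimodality of $m$, $F$ is convex and then concave in $x$. Its minimum is therefore at $\hat x$ or at the first $x$ with $m\ge Ks_1s_2$. Table 3 lists triples $(b_1,x,v)$, where $x$ approximates that first point and $v$ is a lower bound on $\min_xF$. A dash means that (9) fails at this $b_1$ and at all smaller ones, so that there the minimum is at $0$ or $\hat x$.

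| $b_2$ | $\epsilon$ | $(b_1,x,v)$ |
|---|---|---|
| 0.33 | 2.3 | (0, .73, 11), (.2, .67, 14), (.33, .65, 4.4), (.37, .65, 3.2), (.4, .64, 3.6), (.44, .64, 6.5), (.5, .63, 17), (.65, .62, 105), (.8, .57, 250), (.9, .20, 250), (.95, 0, 250) |
| 0.47 | 4.7 | (.125, –, 10), (.3, .65, 10), (.4, .62, 9.7), (.47, .60, 8.4), (.5, .60, 10), (.6, .57, 32), (.7, .53, 95), (.8, .44, 230), (.9, .14, 250), (.95, 0, 250) |
| 0.6 | 4.7 | (.27, –, 16), (.4, .62, 16), (.5, .58, 16), (.6, .53, 16), (.7, .47, 40), (.8, .37, 100), (.85, .28, 140), (.9, .12, 160), (.95, 0, 95) |
| 0.75 | 21 | (.47, –, 30), (.57, .57, 30), (.65, .50, 30), (.7, .46, 30), (.75, .41, 30), (.83, .30, 140), (.9, .14, 150), (.95, 0, 95) |
| 0.85 | 54 | (.61, –, 120), (.75, .41, 120), (.85, .27, 120), (.91, .13, 140), (.95, 0, 95) |
| 0.93 | 54 | (.7, –, 200), (.85, .25, 190), (.9, .15, 150), (.95, 0, 95) |

**Table 3.** The numbers $v$ and $\epsilon$ are in units of $10^{-4}$.

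Apply Lemma 3 between consecutive triples, with coordinate $b_1$ and with $M_1$ taken at the right end. Condition (5) holds in every case.

All the $v$ are at most $0.025$, and on intervals starting below $b_2$ they are at most $\varphi$. So a relevant fibre minimum is not at $\hat x$. Either it is stationary in $x$, or it has $x=0$, where $F$ is linear in $b_1$. Hence $F\ge\epsilon$ on each slice. On the slice $b_2=0.97$ we have $F\ge0.0041$ by Sect. A.3(d).

**Between slices.** On the six intervals between these seven slices, $M_2\cdot(\text{length})^2/8$ is less than
$$2.3,\quad4.7,\quad4.7,\quad21,\quad54,\quad41\qquad(\times10^{-4}).$$
Each number is a lower bound for $F$ on the two bounding slices, at $x=0$, and at $x=\hat x$. Lemma 3, with coordinate $b_2$ and $\epsilon=0$, gives $F\ge0$.

### A.6 Completing the proof

Suppose the minimum of $F$ over all configurations is negative, and consider a minimizer. By Sect. A.2 it has $x>0$.

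**Case $b_1b_2\le0$.** By symmetry, $b_1=-a$ with $0\le a\le b_2$. By A.3(a), $b_2<0.9$. By (3), giving both endpoints type B does not increase $F$. Then A.3(b) gives $a<0.33$, and A.4 shows that the point is not on the face.

So it is an interior minimum in $(b_1,x)$. From $Ks_1s_2=m\le e_1e_2/\sin\omega$ we get $x>0.6$. Consider $H(\xi_1,0,\zeta)$. Its diagonal entries are at most $2a^2x$ and $x/(1-x^2)$. Since $h_1\ge0.89$, its off-diagonal entry is
$$-a+h_1\frac{|t_1|+xt_2}{1-x^2}\ge\frac{0.8\,ax}{1-x},$$
and this entry is positive unless $b_2=0$. So the form is not positive semidefinite unless $b_1=b_2=0$. But there $F=\pi-\omega-K(1+\cos\omega)\ge0$, because $2K/\pi<\alpha_{GW}$.

**Case $b_1,b_2>0$.** Suppose both types are B, with $b_1\le b_2$. If $b_1\ge0.95$, then $F\ge C-Ks_1s_2>0$. Otherwise $u_1\ge0$, so changing endpoint 1 to type L does not increase $F$.

We may thus assume types L and B. Sections A.3 and A.5 leave only $b_1<0.95$ and $b_2<0.33$, where $\beta_i=b_i$. Section A.4 excludes $x=q_2/q_1$.

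*The other face.* Suppose $x=q_1/q_2<1$. Minimality gives $m\le Ks_1s_2$, so $mx/s_1^2\le K(1+b_2)/(1+b_1)<K$. The derivative in $b_1$ along this face is $I(u_1)+K-mx/s_1^2$. It vanishes, so $u_1<0$. Giving endpoint 1 type B therefore does not increase $F$. After swapping the endpoints we are in Sect. A.4, a contradiction.

*The interior.* The minimizer must therefore be interior. Put $\chi(b)=(s-h)/b$ for type L, and $S_i=s_i+h_i$. The quantity $H(b_2,b_1,0)$ is strictly increasing in $x$. Its value at $x=1$ gives
$$H(b_2,b_1,0)<b_1b_2\big(\chi(b_1)-\chi(b_2)\big)(S_1b_2-S_2b_1).\tag{10}$$

The function $S/b$ decreases. We claim that $\chi=(s/b)(1-1/\mu)$ increases on $(0,0.6]$. With $d=b-ht\in[0,b^3]$, this amounts to $bd\ge\mu-1$. Equality holds at $0$. Also $s^2d'\ge b^2-d^2$ and $\mu-s^2\le1.7b^2$, so
$$s^2(bd-\mu)'\ge b(b^2-d^2)-d(\mu-s^2)\ge0,$$
which proves the claim. On $[0.6,0.95]$ we have $\chi>0.005>\chi(0.33)$.

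Since $b_2<0.33$, the right side of (10) is at most zero. So $H(b_2,b_1,0)<0$, which is impossible at an interior minimum. This proves Lemma 4. ∎
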